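# The Rate–Age Region of Downlink Model Broadcast in Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In wireless federated learning, a server broadcasts an evolving model to devices that miss packets with different probabilities. Differential coding on several timescales can limit the staleness of their models, but the best possible trade-off between rate and staleness has been unknown. We determine this trade-off in the low-rate regime, for any number of devices and for arbitrary model trajectories with bounded steps. Served alone, a device with reception probability $q_k$ needs about $1/(q_ka_k)$ nats per parameter and iteration to maintain effective age $a_k$. When the link qualities are well separated, the optimal broadcast rate is asymptotically the *Euclidean norm* of these individual rates. Layered codes with fixed rates need their sum. For an arbitrary population, the optimal rate lies between $1/4$ and $5$ times an explicit square-root-of-area formula. The upper bounds are attained by a differential code that chooses its references by orthogonal projection and uses neither feedback nor full-model broadcasts. The lower bounds hold for all codes, even with perfect feedback. For random-walk trajectories, we show that the Euclidean norm is replaced by the sum.

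## I. Introduction

Federated learning (FL) alternates between local training at devices and aggregation at a server [1]. Every iteration starts with a downlink (DL) broadcast of the global model. Since successive models are close, differential coding can make this broadcast much cheaper [2]. However, a device that misses one update loses its reference and must train on a stale model.

Hu, Chen, and Larsson [3] address this problem with mixed-timescale differential coding (MTDC), which interleaves full models with two levels of differential updates. They prove convergence when the full models arrive unquantized and without loss, and they leave open how the timescales should be balanced. Other DL designs use previously downloaded anchors [4], multi-resolution modulation [5], or rateless codes with local side information [6]. These works propose particular schemes. They do not determine which levels of staleness are possible at a given rate.

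Information theory gives partial answers. Khina et al. [7] solve the tracking of a Gauss–Markov source by one receiver that acknowledges its packets. Etezadi et al. [8] study one receiver recovering from a burst of erasures. Soleymani and Gündüz [9] optimize transmission times for two receivers, without quantization. For a memoryless Gaussian source, Reznic et al. [10] and Tian et al. [11] bound the broadcast distortion region. In these static results, as in priority encoding transmission [12], the costs of the quality layers add. To our knowledge, no characterization is available for a moving model and many unequal links.

### A. Contributions

We characterize the minimum DL rate for prescribed device ages, over all codes (Theorem 1). The answer is asymptotically exact for separated link qualities. For all other populations it is tight up to absolute constants.

The layer costs do not add. For $K$ separated links, the optimal rate can be a factor $\sqrt K$ below that of any layered code with fixed rates. With suitable references, the errors at different timescales point in nearly orthogonal directions, and a single model step cannot enlarge all of them at full speed. The converse constructs a trajectory that makes any code deliver $K$ independent random vectors, one at each timescale.

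We also show that this saving disappears for random walks (Theorem 2), and we derive a convergence guarantee and an allocation of ages (Section V).

Several ingredients are borrowed. Prediction from both the current and the coarser layers is known in scalable video coding [13]. Our erasure protection is sequential random binning, as in anytime coding [14], [15]. The converses use the degradation argument for broadcast channels with feedback [16], [17], the expansion idea behind data-rate theorems [18], and, for Theorem 2, the auxiliary noises of [10], [11].

## II. System Model

### A. Model Broadcast with Decoding Failures

A server holds a model $\theta(t)\in\mathbb R^d$ and serves devices $1,\dots,K$. All parties know $\theta(0)=0$. Logarithms are natural, and a binary string of $n$ bits has length $n\ln2$ nats. Iteration $t\ge1$ proceeds as follows.

1. The model $\theta(t)$ is determined.
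2. A random seed $U(t)$, shared by all parties, is drawn.
3. The server broadcasts a packet $X(t)$ of $dR$ nats.
4. A vector $S(t)\in\{0,1\}^K$ is drawn, and device $k$ receives $X(t)$ if $S_k(t)=1$.
5. Device $k$ computes its adopted model $\theta_k(t)$ from the seeds and the packets it has received.

Each of $U(t)$ and $S(t)$ is independent of everything that precedes it. The vectors $S(t)$ are identically distributed, with $\mathbb P(S_k(t)=1)=q_k>0$. Failures may be arbitrarily correlated across devices. A code *with feedback* may use $S(1),\dots,S(t-1)$ to form $X(t)$.

### B. Effective Age

Our main model makes no statistical assumption on the trajectory.

**Assumption 1** (Bounded steps). For a known $\delta$, we have $\|\theta(t)-\theta(t-1)\|\le\delta$. Otherwise, $\theta(t)$ may be any randomized function of the past, including the adopted models.

This covers FL with bounded or clipped updates. We rescale so that $\delta=1$. A model that is $a$ iterations old then has error at most $a$. Accordingly, device $k$ has *effective age* $a_k$ if
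$$\mathbb E\|\theta_k(t)-\theta(t)\|^2\le a_k^2\tag{1}$$
for every admissible trajectory and every $t$ within the horizon.

For comparison, we also consider a trajectory driven only by noise.

**Assumption 2** (Random walk). The steps are $\mathcal N(0,I_d)$, each independent of the past.

Here a model that is $a$ iterations old has mean-square error $ad$, so effective age $a_k$ means $\mathbb E\|\theta_k(t)-\theta(t)\|^2\le a_kd$.

A rate $R$ is *achievable* if, for every horizon $T$ and all sufficiently large $d$, some code gives all devices their prescribed ages. Let $R_{\rm b}^*$ and $R_{\rm w}^*$ be the infima of the achievable rates under Assumptions 1 and 2, respectively. All our bounds hold whether or not feedback is allowed.

### C. Two Measures of Demand

For $p\in\{1,2\}$, define
$$c_k=\frac1{q_ka_k},\qquad C_p=\Big(\sum_kc_k^p\Big)^{1/p}.$$
The links are *$s$-separated*, for $s>1$, if $q_{k+1}\ge sq_k$ for all $k$. Devices with similar links can share a stream, so for a general population we use
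$$\Psi_p=\Big[\operatorname{area}\bigcup_k\,[0,q_k^{-p}]\times[0,a_k^{-p}]\Big]^{1/p}.$$
Let $\bar a(q)=\min\{a_k:q_k\le q\}$, with $\min\emptyset=\infty$. Substituting $q^{-p}$ for the horizontal coordinate gives
$$\Psi_p^p=p\int_0^\infty\big(q\,\bar a(q)\big)^{-p}\,\frac{dq}q.\tag{2}$$

## III. Federated Learning with Projected Differential Coding

We describe the code for $s$-separated links under Assumption 1. It has one layer and one stream for each link, and a parameter $\varepsilon\in(0,1]$. Throughout, $o(1)$ and $O(\log d)$ refer to $d\to\infty$ with all other parameters fixed. They are uniform in $t$ and in the trajectory.

### A. Server-Side Operations

The server maintains reconstructions $x_k(t)$ with $x_k(0)=0$ and
$$\|\theta(t)-x_k(t)\|\le a_k.\tag{3}$$

*1) Reference.* Let $\mathcal A_k$ be the affine hull of $x_1(t-1),\dots,x_k(t-1)$, and let $g_k$ be the orthogonal projection of $\theta(t)$ onto $\mathcal A_k$. Then $\|g_k-x_k(t-1)\|\le a_k+1$, and $\mathcal A_k$ has dimension less than $K$. A point $\hat g_k\in\mathcal A_k$ within $1/d$ of $g_k$ can therefore be specified with $O(\log d)$ nats.

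*2) Differential update.* The server specifies $\rho_k$, the distance $\|\theta(t)-\hat g_k\|$ rounded up to a multiple of $1/d$. If $\rho_k\le a_k$, it sets $x_k(t)=\hat g_k$. Otherwise, it covers the ball of radius $\rho_k$ around $\hat g_k$ by balls of radius $a_k$, and specifies the center $x_k(t)$ of one that contains $\theta(t)$.

Rogers [19] proved that, for $d\ge9$, a ball of radius $\rho>1$ can be covered by $O(d^{5/2}\rho^d)$ unit balls, with an absolute implied constant. Layer $k$ thus uses at most $d\,b_k(t)+O(\log d)$ nats, where
$$b_k(t)=\max\{0,\ \ln(\|\theta(t)-g_k\|/a_k)\}.$$
Each index is written with a length determined by the earlier indices, so the descriptions are prefix-free. The next lemma, proved in Appendix C, is the source of the saving.

**Lemma 1.** *In every iteration, $b_k(t)\le1/a_k$ and*
$$\sum_k\frac{b_k(t)}{q_k}\le\sqrt{\frac{s+1}{s-1}}\;C_2+\frac{C_2^2}2.$$

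*3) Erasure protection.* The message of stream $k$ consists of the descriptions of layers $1,\dots,k$. Let $\ell_k(t)$ be its length, and put
$$y_k(t)=\frac{\ell_k(t)+\sqrt d}{d\,q_k},\qquad h_k=2\sum_{j\le k}s^{j-k}c_j,\qquad \xi_k=\frac\varepsilon2\Big(\frac{c_k}{C_2}+\frac1{\sqrt K}\Big).$$
By Lemma 1, $y_k(t)\le h_k$ for large $d$. Define
$$\phi_k(t)=(1+\varepsilon)\big(y_k(t)+\xi_kh_k\big).\tag{4}$$
The packet gives stream $k$ a field of $n_k(t)$ nats, namely $d\phi_k(t)$ rounded up to whole bits. The field contains a hash of *all* messages of that stream so far. The hash is a uniformly random function, drawn afresh from $U(t)$. A header lists the field lengths.

### B. Device-Side Operations

Device $k$ uses only stream $k$. A *candidate* is a sequence of messages that some trajectory with steps at most $1$ would generate up to iteration $t$. A candidate with lengths $\ell'(1),\dots,\ell'(t)$ *passes* if it matches all received hashes and
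$$\sum_{i=r}^t\big(\ell'(i)+\sqrt d\big)\le\sum_{i=r}^tS_k(i)\,n_k(i)\qquad\text{for all }1\le r\le t.\tag{5}$$
If some candidate passes, the device adopts the reconstruction $x_k(t)$ of one such candidate. Otherwise, it keeps its previous model. Any number of devices with reception probability at least $q_k$ can use the same stream.

### C. Discussion on Communication and Computation Overhead

The headers and reference coefficients take $O(\log d)$ nats. No full model is ever sent, so the rate does not depend on $\|\theta(t)\|$. The code and the dimension it requires are also independent of the horizon. The quantizer and the decoder use exhaustive search, and we make no claim of computational efficiency.

## IV. Rate–Age Analysis

Define
$$\gamma(s)=\big(1-s^{-1/2}\big)^2,\qquad\Gamma(s)=\frac s{s-1}\sqrt{\frac{s+1}{s-1}}.$$
Both tend to $1$ as $s\to\infty$. Below, $\kappa_0,\kappa_1>0$ are absolute constants.

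**Theorem 1.** *Let Assumption 1 hold.*

*(a) If the links are $s$-separated and $C_2\ln(2K)\le\kappa_0$, then*
$$\frac{\gamma(s)\,C_2}{1+C_2}\ \le\ R_{\rm b}^*\ \le\ \Gamma(s)\,C_2\Big[1+\kappa_1\big(C_2\ln(2K)\big)^{1/4}\Big].$$

*(b) For an arbitrary population, let $J=\min\{K,\,2+\log_3(1/\min_kq_k)\}$. If $\Psi_2\ln(2J)\le\kappa_0$, then*
$$\tfrac14\Psi_2\ \le\ R_{\rm b}^*\ \le\ 5\Psi_2.$$

*The lower bounds hold with feedback, and the upper bounds are attained without it. The lower bound in (a) holds for every value of $C_2$.*

See Appendix A for the proof.

**Remark 1.** As $s\to\infty$ and $C_2\ln(2K)\to0$, the ages achievable at rate $R$ are described, up to a factor $1+o(1)$, by
$$\sum_k\frac1{q_k^2a_k^2}\le R^2.\tag{6}$$
In this limit, reporting device ages to the server cannot reduce the rate. In the setting of (b), it can reduce the rate by at most a constant factor. The low-rate condition means that the ages are large compared with the mean times $1/q_k$ between receptions.

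**Remark 2.** Suppose instead that layer $k$ has a fixed rate $r_k$, that it occupies at least $r_k/q_k$ of the broadcast rate, and that reconstruction $k$ is computed from layers $1,\dots,k$. Proposition 1 in Appendix A, applied to one lossless receiver with $s\to\infty$, gives $r_1+\dots+r_k\ge1/(a_k+1)$. Summation by parts then gives
$$R\ge\Big(1-\frac1s\Big)\sum_k\frac1{q_k(a_k+1)}.$$
When the $c_k$ are equal, this exceeds the optimum by a factor asymptotic to $\sqrt K$.

**Theorem 2.** *Let Assumption 2 hold.*

*(a) If the links are $s$-separated and $C_1\le\kappa_0$, then*
$$\Big(1-\frac1s\Big)\frac{\gamma(s)\,C_1}{2(1+C_1)}\ \le\ R_{\rm w}^*\ \le\ \frac{C_1}2\Big[1+\kappa_1C_1^{1/4}\Big].$$

*(b) For an arbitrary population with $\Psi_1\le\kappa_0$,*
$$\tfrac1{11}\Psi_1\ \le\ R_{\rm w}^*\ \le\ \tfrac32\Psi_1.$$

*Again, the lower bounds hold with feedback and the upper bounds are attained without it.*

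See Appendix B for the proof. A random walk creates uncertainty at all timescales at once, so the layer costs add. A trajectory with bounded steps has to divide its speed among the timescales.

## V. Convergence and Age Allocation

Let $F=\sum_kw_kF_k$ be bounded below, where the weights are positive and sum to one and each $F_k$ is $L$-smooth. Device $k$ uploads, without error, a conditionally unbiased stochastic gradient of $F_k$ at $\theta_k(t)$, with norm at most $G$. The weighted average of these gradients has conditional variance at most $\sigma^2$. The server takes a step of size $\eta\le1/L$, so Assumption 1 holds with $\delta=\eta G$.

**Corollary 1.** *If the code provides effective ages $a_k$, then*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\theta(t))\|^2\le\frac{2(F(0)-\inf F)}{\eta T}+\eta L\sigma^2+\eta^2L^2G^2\sum_kw_ka_k^2.$$

*Proof.* Let $\bar g=\sum_kw_k\nabla F_k(\theta_k(t))$. By smoothness and $\eta L\le1$, the conditional expectation of $F(\theta(t+1))-F(\theta(t))$ is at most
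$$-\tfrac\eta2\|\nabla F(\theta(t))\|^2+\tfrac\eta2\|\bar g-\nabla F(\theta(t))\|^2+\tfrac12\eta^2L\sigma^2.$$
By (1), $\mathbb E\|\bar g-\nabla F(\theta(t))\|^2\le L^2\eta^2G^2\sum_kw_ka_k^2$. Sum over $t$. ∎

Thus $\eta\propto T^{-1/2}$ gives the usual $O(T^{-1/2})$ bound at a fixed DL rate, without any reliable full-model broadcast. By the Cauchy–Schwarz inequality, the staleness term has the following minimum over (6):
$$\min\sum_kw_ka_k^2=\frac1{R^2}\Big(\sum_k\frac{\sqrt{w_k}}{q_k}\Big)^2,\qquad\text{attained at }a_k\propto w_k^{-1/4}q_k^{-1/2}.$$

Theorem 1 also gives the price of sharing one broadcast. A dedicated link of rate $R$ would provide an age of about $1/(q_kR)$. Suppose every device accepts $M$ times that age. Then (2) gives
$$\Psi_2\le\frac RM\sqrt{1+2\ln(1/\min_kq_k)}.$$
At low rates, $M=O\big(\sqrt{1+\ln(1/\min_kq_k)}\big)$ therefore suffices for any number of devices. By Theorem 1(a), this order is necessary for $q_k=2^{k-K}$.

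## VI. Conclusions and Future Work

We determined the DL rate needed to keep unequal devices within prescribed ages. At low rates, the costs of separated timescales combine in the Euclidean norm for bounded steps and add for random walks. Feedback gives no asymptotic gain in either case.

Three problems remain open: the exact region for similar links or high rates, an efficient implementation of the code, and lower bounds for a fixed training objective. Our converse concerns the broadcast of general trajectories, including those that react to the adopted models. It does not show that Corollary 1 is tight for a fixed objective.

## Appendix

The lemmas used below are stated and proved in Appendix C. For a list of devices, let $\mathcal O_k(t)$ consist of $S(1),\dots,S(t)$, $U(1),\dots,U(t)$, and all packets up to iteration $t$ received by at least one of the first $k$ devices. Then $\mathcal O_k(t)$ determines $\mathcal O_j(t)$ and $\theta_j(t)$ for $j\le k$.

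### A. Proof of Theorem 1

#### 1) Converse for Separated Links

**Proposition 1.** *List $K$ devices, with repetitions allowed. Suppose the $k$th has age $a_k$ and reception probability at most $q_k$, where $q_{k+1}\ge sq_k$ and $q_k$ may exceed $1$. Compute $C_2$ from these numbers, and let $\omega=\max_k1/a_k$. Under Assumption 1, every achievable rate satisfies $R\ge\gamma(s)C_2/(1+\omega)$.*

*Proof.* Fix $T$ and a code with $d\ge K(T+1)+2$. Put
$$\alpha_k=\frac{c_k}{C_2},\qquad\lambda=\frac1{\sqrt s+1},\qquad\beta_k=(1-\lambda)\alpha_k,\qquad\zeta_k=\lambda\alpha_k.$$

*The trajectory.* Draw $\Xi_1,\dots,\Xi_K$ independently and uniformly from the unit ball. Define
$$V_k(t)=\operatorname{span}\big(\{\Xi_j:j<k\}\cup\{\theta_j(u):j\le k,\ u\le t\}\big),\qquad V_{K+1}(t)=\mathbb R^d.$$
These spaces increase in both $k$ and $t$. Let $Q_k(t)$ be the orthogonal projector onto $V_k(t)^\perp$, and let $P_k=Q_k-Q_{k+1}$. The $P_k$ are projectors onto mutually orthogonal spaces.

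The trajectory keeps scalars $\Lambda_k(t)$, with $\Lambda_k(0)=1$. Suppressing the argument $t$, let
$$e_k=\Lambda_kQ_k\Xi_k,\qquad f_k=Q_k(\theta-\Lambda_k\Xi_k).$$
Since $\Xi_k\in V_{k+1}$, the vector $e_k$ lies in the range of $P_k$.

Moreover, $e_k\neq0$ almost surely. Indeed, once $\Xi_{<k}$, the seeds, and the failures are fixed, the possible packet strings give only finitely many spaces $V_k(t)$. Each is a proper subspace, and the fixed variables are independent of $\Xi_k$.

With the convention $0/\|0\|=0$, define
$$v_k=\beta_k\frac{e_k}{\|e_k\|}-\zeta_k\frac{P_kf_k}{\|P_kf_k\|},\qquad\theta(t+1)=\theta(t)+\sum_kv_k,$$
$$\Lambda_k(t+1)=\Lambda_k(t)\Big(1+\frac{\beta_k}{\|e_k\|}\Big).$$
The $v_k$ are orthogonal and $\|v_k\|\le\alpha_k$. Hence the step has norm at most $1$, and the trajectory is admissible.

*The vectors $e_k$ are short on average.* Write $\Delta_k=\|\theta-\theta_k\|$. Since $\theta_k\in V_k$, we have $\|P_k\theta\|\le\Delta_k$. Also, $\mathbb E\Delta_k\le a_k$ by (1). From the definitions,
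$$Q_k(t)\big(\theta(t+1)-\Lambda_k(t+1)\Xi_k\big)=f_k-\zeta_k\frac{P_kf_k}{\|P_kf_k\|}+\sum_{i>k}v_i.$$
The vector $f_k(t+1)$ is a projection of this one, because $V_k(t)\subseteq V_k(t+1)$. For $i>k$ we have $P_if_k=P_i\theta$. Expanding along the ranges of the $P_i$ gives
$$\|f_k(t+1)\|^2\le\|f_k\|^2-2\zeta_k\|P_kf_k\|+\zeta_k^2+\sum_{i>k}\big(2\alpha_i\Delta_i+\alpha_i^2\big).$$
Sum this over $0\le t<T$ and use $\|f_k(0)\|\le1$. Since $e_k=P_k\theta-P_kf_k$, we obtain
$$\frac1T\sum_{t<T}\mathbb E\|e_k(t)\|\le a_k+\frac{\zeta_k}2+\frac1{\zeta_k}\sum_{i>k}\alpha_i\Big(a_i+\frac{\alpha_i}2\Big)+\frac1{2\zeta_kT}.$$
Now $\zeta_i\le\alpha_i\le1\le\omega a_i$. Also $\alpha_ia_i=1/(q_iC_2)$, so $\sum_{i>k}\alpha_ia_i\le\alpha_ka_k/(s-1)$. As $\lambda(s-1)=\sqrt s-1$, the right side is at most $m_k+1/(2\zeta_kT)$, where
$$m_k=\Big(1+\frac\omega2\Big)\frac{\sqrt s}{\sqrt s-1}\,a_k.$$

*The devices learn the vectors $\Xi_k$.* The function $x\mapsto\ln(1+\beta_k/x)$ is convex and decreasing, so Jensen's inequality bounds $\mathbb E\ln\Lambda_k(T)$ from below. Furthermore, $\|e_k(t+1)\|\le\|e_k(t)\|+\beta_k$, so $\|e_k(T)\|\le T+1$. The distance from $\Xi_k$ to $V_k(T)$ is $\|e_k(T)\|/\Lambda_k(T)$. Therefore,
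$$\mathbb E\ln\frac1{\operatorname{dist}(\Xi_k,V_k(T))}\ge T\ln\Big(1+\frac{\beta_k}{m_k+1/(2\zeta_kT)}\Big)-\ln(T+1).\tag{7}$$
The space $V_k(T)$ is determined by $(\mathcal O_k(T),\Xi_{<k})$ and has dimension at most $K(T+1)$. Lemma 4, with $n=d-K(T+1)$, thus turns (7) into a lower bound on $I(\Xi_k;\mathcal O_k(T)\mid\Xi_{<k})$.

On the other hand, summing Lemma 3 over $t$ with $Z_k=\Xi_k$ gives
$$\sum_k\frac1{q_k}I(\Xi_k;\mathcal O_k(T)\mid\Xi_{<k})\le\frac s{s-1}\,dRT.$$
Divide by $dT$, let $d\to\infty$, and then let $T\to\infty$. This yields
$$R\ge\Big(1-\frac1s\Big)\sum_k\frac1{q_k}\ln\Big(1+\frac{\beta_k}{m_k}\Big).$$
Finally, $z=\beta_k/m_k$ satisfies $z\le\omega/(1+\omega/2)$. Hence
$$\ln(1+z)\ge\frac z{1+z/2}\ge\frac{\sqrt s-1}{\sqrt s+1}\cdot\frac{\alpha_k}{a_k(1+\omega)}.$$
The claim follows from $\sum_k\alpha_kc_k=C_2$. ∎

For the actual reception probabilities, $\omega\le C_2$. This proves the lower bound in (a).

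#### 2) Achievability for Separated Links

We analyze the code of Section III.

*Rate.* Separation gives $\sum_{k\ge j}1/q_k\le\frac s{s-1}\cdot\frac1{q_j}$. It follows that
$$\sum_ky_k(t)\le\frac s{s-1}\sum_j\frac{b_j(t)}{q_j}+o(1).$$
Young's convolution inequality gives $\|h\|_2\le\frac{2s}{s-1}C_2$, and $\|\xi\|_2\le\varepsilon$. By Lemma 1 and (4), the rate in every iteration is at most
$$\Gamma(s)\,C_2\,(1+\varepsilon)\big(1+C_2/2+2\varepsilon\big)+o(1).\tag{8}$$

*Delay.* Fix a device using stream $k$. Apply Lemma 2 to that stream, and let $\tau(t)$ be the time since the last clear iteration. The true message sequence satisfies (5) in every clear iteration. The parameter $\nu=\varepsilon\xi_k/4$ satisfies
$$\nu\ge\frac{\varepsilon^2c_k}{8C_2},\qquad\nu\ge\frac{\varepsilon^2}{8\sqrt K}.$$
Since $1/(q_kc_k)=a_k$, Lemma 2 gives
$$\big(\mathbb E\,\tau(t)^2\big)^{1/2}\le\kappa\,a_kC_2\,\varepsilon^{-2}\ln(2K/\varepsilon)\tag{9}$$
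for an absolute constant $\kappa$.

*Wrong candidates.* For $r\le u$, consider the candidates of length $u$ that first differ from the true sequence in iteration $r$ and match all hashes received up to $u$. Let $M_r(u)$ be the sum, over these candidates, of
$$\exp\sum_{i=r}^u\big(S_k(i)n_k(i)-\ell'(i)\big).$$
The true message and the field length in iteration $u$ are fixed before $U(u)$ is drawn. Each wrong extension therefore matches a received hash with conditional probability $e^{-n_k(u)}$. By Kraft's inequality, the extensions of a given prefix satisfy $\sum e^{-\ell'(u)}\le1$. Induction on $u$ gives $\mathbb E M_r(u)\le1$.

By (5), a wrong candidate that passes contributes at least $e^{\sqrt d(u-r+1)}$ to $M_r(u)$. So one passes with probability at most $e^{-\sqrt d(u-r+1)}$.

*Age.* The model held in iteration $t$ was adopted in some iteration $u\ge t-\tau(t)$, where $u=0$ stands for the initial model. If it came from the true sequence, (3) bounds its error by $a_k+\tau(t)$.

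Otherwise, suppose the candidate first differs in iteration $r$. Its generating trajectory and the true one are both within $a_k$ of $x_k(r-1)$ in iteration $r-1$. The error is then at most $3a_k+2(t-r+1)$. These cases contribute at most
$$\sum_{r\le u\le t}\big(3a_k+2(t-r+1)\big)^2\,\mathbb P(\tau(t)\ge t-u)^{1/2}\,e^{-\sqrt d(u-r+1)/2}$$
to the mean-square error. By the exponential tail in Lemma 2, this is $o(1)$ uniformly in $t$.

Take $\varepsilon=(C_2\ln(2K))^{1/4}$. By (9), the ages are at most $a_k(1+O(\varepsilon))$, with an absolute implied constant. Design the code for ages smaller by such a factor. This multiplies $C_2$ by $1+O(\varepsilon)$, and (8) gives the upper bound in (a).

#### 3) Arbitrary Populations

We treat $p=1$ and $p=2$ together. For $u\in[0,1)$, let
$$D_p(u)=\sum_{j\in\mathbb Z}\big(s^{j+u}\,\bar a(s^{j+u})\big)^{-p}.$$
By (2), the mean of $D_p(u)$ over $u$ is $\Psi_p^p/(p\ln s)$.

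For the lower bound, choose $u$ such that $D_p(u)$ is at least its mean. For each $j$ with $\bar a(s^{j+u})<\infty$, list a device attaining this minimum, with $s^{j+u}$ as the bound on its reception probability. Finite initial parts of this list are $s$-separated, and they satisfy
$$C_p\to D_p(u)^{1/p}\ge\frac{\Psi_p}{(p\ln s)^{1/p}},\qquad\omega\le\Psi_p.\tag{10}$$
With $p=2$ and $s=100$, Proposition 1 gives $R_{\rm b}^*\ge0.266\,\Psi_2/(1+\Psi_2)$.

For the upper bound, choose $u$ such that $D_p(u)$ is at most its mean. Serve all devices with $s^{j-1+u}<q_k\le s^{j+u}$ by one stream, designed for probability $s^{j-1+u}$ and age $\bar a(s^{j+u})$. Omit the empty classes. The streams are $s$-separated and satisfy
$$C_p\le\frac{s\,\Psi_p}{(p\ln s)^{1/p}}.\tag{11}$$
With $p=2$ and $s=3$, there are at most $J$ streams, and $3\Gamma(3)/\sqrt{2\ln3}<4.3$. Part (b) follows after decreasing $\kappa_0$. ∎

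### B. Proof of Theorem 2

#### 1) Converse

Take a list of devices as in Proposition 1. Replace $a_k$ by $\min_{j\le k}a_j$. This does not decrease $C_1$ or change $\omega$, and $\mathcal O_k(t)$ still determines an estimate with mean-square error at most $a_kd$.

Let $\sigma_k^2=(a_k+1)/(\sqrt s-1)$. Introduce vectors $N_k\sim\mathcal N(0,\sigma_k^2I_d)$, independent of the system, such that $N_{k-1}$ is $N_k$ plus independent Gaussian noise. Writing $\mathsf h$ for differential entropy, define
$$\Phi(t)=\sum_k\frac1{q_k}\Big[\mathsf h(\theta(t)+N_k\mid\mathcal O_k(t))-\mathsf h(\theta(t)+N_{k-1}\mid\mathcal O_k(t))\Big],$$
where the second term is omitted for $k=1$. Each entropy lies between that of its noise and that of a Gaussian vector whose variance per coordinate is larger by $a_k$. Thus $|\Phi(t)|/d$ is bounded independently of $t$ and $d$.

First advance the model by its step $v$, keeping the observations fixed. For either noise $N$, the entropy increases by
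$$I(v;\theta(t-1)+N+v\mid\mathcal O_k(t-1)).$$
For $N=N_k$, subtract the available estimate of $\theta(t-1)$ and estimate $v$ linearly. The Gaussian maximum-entropy bound shows that the increase is at least
$$\frac d2\ln\Big(1+\frac1{a_k+\sigma_k^2}\Big)\ge\frac d{2(a_k+1+\sigma_k^2)}.$$
For $N=N_{k-1}$, the increase is at most $I(v;v+N_{k-1})\le d/(2\sigma_{k-1}^2)$. By separation, $\Phi$ increases by at least
$$\frac d2\sum_k\frac1{q_k}\Big(\frac1{a_k+1+\sigma_k^2}-\frac1{s\sigma_k^2}\Big)=\frac{d\,\gamma(s)}2\sum_k\frac1{q_k(a_k+1)}.$$

Next advance the observations, and put $Z_k=\theta(t)+N_k$. Since $Z_{<k}$ is obtained from $Z_k$ by adding independent noises, the $k$th bracket decreases by exactly
$$I(Z_k;\mathcal O_k(t)\mid\mathcal O_k(t-1),Z_{<k}).$$
By Lemma 3, $\Phi$ decreases by at most $dRs/(s-1)$. As $\Phi/d$ stays bounded over arbitrarily long horizons,
$$R\ge\Big(1-\frac1s\Big)\frac{\gamma(s)\,C_1}{2(1+\omega)}.$$
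This gives the lower bound in (a). Using (10) with $p=1$ and $s=36$ gives $R_{\rm w}^*\ge0.094\,\Psi_1/(1+\Psi_1)$.

#### 2) Achievability

We use the following case of [7, Theorem 1]. Over a finite horizon and a lossless link of rate $b$, the per-coordinate distortions $D_t=(D_{t-1}+1)e^{-2b}$, with $D_0=0$, are approachable as $d\to\infty$. For $b=1/(2a_k)$, they satisfy $D_t\le1/(e^{2b}-1)<a_k$.

Let stream $k$ carry only this code. Protect it as in Section III, with $h_k=c_k$ and $\xi_k=\varepsilon$, and let every message sequence be a candidate. The total rate is
$$(1+\varepsilon)(1/2+\varepsilon)\,C_1+o(1).$$
Wrong candidates pass with probability $o(1)$ over the horizon. If the devices project their outputs onto the ball of radius $2\sqrt{dT}$, these events and the projection add only $o(d)$ to the mean-square error.

The message lengths are now constant, so $\tau(t)$ is independent of the walk. The age is therefore at most $a_k+\mathbb E\tau(t)+o(1)$. Since $1/q_k\le a_kC_1$, Lemma 2 gives
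$$\mathbb E\tau(t)=O\big(a_kC_1\varepsilon^{-2}\ln(2/\varepsilon)\big).$$
Taking $\varepsilon=C_1^{1/4}$ and rescaling the design ages proves (a). For (b), use (11) with $p=1$ and $s=3$, note that $3/(2\ln3)<1.37$, and decrease $\kappa_0$. ∎

### C. Useful Lemmas

*Proof of Lemma 1.* Let $v=\theta(t)-\theta(t-1)$. Let $e_k$ be $\theta(t-1)$ minus its projection onto $\mathcal A_k$. By (3), $\|e_k\|\le a_k$. Since $\|\theta(t)-g_k\|\le\|e_k+v\|$, we have
$$b_k(t)\le\ln\Big(1+\frac1{a_k}\Big)\le\frac1{a_k},\qquad b_k(t)\le\frac{\max\{0,\langle v,e_k\rangle\}+1/2}{a_k^2}.$$
The last inequality uses $\ln x\le(x^2-1)/2$.

For $j\le k$, we have $\mathcal A_j\subseteq\mathcal A_k$. Hence $e_j-e_k$ is parallel to $\mathcal A_k$ and orthogonal to $e_k$, which gives
$$\langle e_j,e_k\rangle=\|e_k\|^2\in[0,a_k^2].$$
Let $B=\{k:\langle v,e_k\rangle>0\}$. Since $\|v\|\le1$,
$$\Big(\sum_{k\in B}\frac{\langle v,e_k\rangle}{q_ka_k^2}\Big)^2\le\Big\|\sum_{k\in B}\frac{e_k}{q_ka_k^2}\Big\|^2\le\sum_j\frac1{q_ja_j^2}\Big(\frac1{q_j}+2\sum_{k>j}\frac1{q_k}\Big)\le\frac{s+1}{s-1}\,C_2^2.$$
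Finally, $\sum_k1/(2q_ka_k^2)\le C_2^2/2$ because $q_k\le1$. ∎

**Lemma 2.** *Let $q\in(0,1]$, $h>0$, and $0<\xi\le\varepsilon\le1$. Suppose $y(t)\in[0,h]$ is determined before $S(t)\in\{0,1\}$, and $S(t)=1$ has conditional probability at least $q$. Put*
$$\phi(t)=(1+\varepsilon)(y(t)+\xi h),\qquad Y(t)=qy(t)-S(t)\phi(t).$$
*Call $t\ge0$ clear if $\sum_{i=r}^tY(i)\le0$ for all $1\le r\le t$. Let $\tau(t)$ be the time since the last clear iteration, and let $\nu=\varepsilon\xi/4$. Then, for $x\ge0$,*
$$\mathbb P(\tau(t)\ge x)\le\frac2\nu e^{-q\nu x},\qquad\big(\mathbb E\,\tau(t)^2\big)^{1/2}\le\frac{\ln(2/\nu)+\sqrt2}{q\nu}.$$

*Proof.* Let $\mu=\varepsilon/(4h)$ and $z=y+\xi h\le2h$. Since $\phi\le2z$, we have $\mu\phi^2/2\le\varepsilon z$. Conditionally on the past,
$$\mathbb Ee^{\mu Y}\le\exp\big(\mu qy-q(1-e^{-\mu\phi})\big)\le\exp\big(\mu q(y-\phi+\mu\phi^2/2)\big)\le e^{-q\nu}.\tag{12}$$
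The clear iterations are the zeros of $W(t)=\max\{0,W(t-1)+Y(t)\}$, with $W(0)=0$. So if $\tau(t)\ge1$, the last $\tau(t)$ increments have a positive sum.

Let $n=\lceil1/q\rceil$. Any $n-1$ increments sum to at most $h$. Hence $\tau(t)\ge j\ge1$ implies that, for some $i\ge0$, the last $j+in$ increments sum to more than $-h$. By (12) and a union bound,
$$\mathbb P(\tau(t)\ge j)\le e^{\mu h}\sum_{i\ge0}e^{-q\nu(j+in)}\le\frac{e^{1/4}e^{-q\nu j}}{1-e^{-\nu}}\le\frac2\nu e^{-q\nu j},$$
where we used $\nu\le1/4$. Thus $q\nu\tau(t)$ is stochastically dominated by $\ln(2/\nu)$ plus a unit exponential variable. ∎

**Lemma 3.** *Take a list of devices as in Proposition 1. Let $Z_1,\dots,Z_K$ be random variables determined before $U(t)$ is drawn. Then, with or without feedback,*
$$\sum_k\frac1{q_k}I(Z_k;\mathcal O_k(t)\mid\mathcal O_k(t-1),Z_{<k})\le\frac s{s-1}\,dR.$$

*Proof.* Let $\tilde q_k$ be the probability that at least one of the first $k$ devices receives a packet. Then $\tilde q_k\le\sum_{j\le k}q_j\le q_ks/(s-1)$. By the independence of $U(t)$ and $S(t)$ from what precedes them, the $k$th mutual information equals $\tilde q_k(H_k-H_k')$, where
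$$H_k=H(X(t)\mid\mathcal O_k(t-1),U(t),Z_{<k}),\qquad H_k'=H(X(t)\mid\mathcal O_k(t-1),U(t),Z_{\le k}).$$
Since $\mathcal O_{k+1}$ determines $\mathcal O_k$, we have $H_k\ge H_k'\ge H_{k+1}$. Therefore $\sum_k(H_k-H_k')\le H_1\le dR$. ∎

**Lemma 4.** *Let $\Xi$ be uniform on the unit ball of $\mathbb R^d$ and independent of $Z$. Let $V$ be a subspace of dimension at most $d-n$, with $n\ge2$, determined by $(\mathcal O,Z)$. Then*
$$I(\Xi;\mathcal O\mid Z)\ge(n-1)\,\mathbb E\ln\frac1{\operatorname{dist}(\Xi,V)}-\ln\big(n2^{d/2}\big).$$

*Proof.* Let $\mathbb B^m$ be the unit ball of $\mathbb R^m$. We have
$$\mathbb B^d\subseteq\mathbb B^{d-n}\times\mathbb B^n\subseteq\sqrt2\,\mathbb B^d.$$
For a fixed subspace $V$ of codimension $n$, this gives
$$\mathbb E\operatorname{dist}(\Xi,V)^{-(n-1)}\le\frac{\operatorname{vol}\mathbb B^{d-n}}{\operatorname{vol}\mathbb B^d}\int_{\mathbb B^n}\|x\|^{-(n-1)}dx\le n2^{d/2}.$$
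The same bound holds for smaller subspaces. Now apply the Donsker–Varadhan inequality $D(P\|Q)\ge\mathbb E_Pf-\ln\mathbb E_Qe^f$ with $f=-(n-1)\ln\operatorname{dist}(\Xi,V)$. Take $P$ to be the joint law of $\Xi$ and $(\mathcal O,Z)$, and $Q$ the product of their marginals. Then $D(P\|Q)=I(\Xi;\mathcal O\mid Z)$. ∎
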